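# Under Convexity and an Error Bound, the Leading Constant in the Rate of the Proximal Gradient Algorithm Is √2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proximal gradient (PG) method for minimizing the sum of a convex $L$-smooth function and a closed convex function, with a constant step size $\eta\le 1/L$. We assume that the minimizer is unique and that a global error bound holds with constant $\sigma$. This is the only consequence of strong convexity, besides convexity itself, that the analysis of Vanli, Gürbüzbalaban and Ozdaglar uses. We show that the worst-case linear rate under these assumptions is $1-\sqrt2\,\eta\sigma+O(\eta^2\sigma^2)$. Hence an error bound yields more than the known rate of about $1-\eta\sigma$, but it cannot yield the strongly convex rate of about $1-2\eta\sigma$. In a fixed dimension $n$, and in the limit $\eta\sigma\to0$, the constant is strictly larger than $\sqrt2$, and the excess is $e^{-\Theta(n)}$. We also show that $\sqrt2$ is the sharp constant, as $L/\sigma\to\infty$, for the proximal incremental aggregated gradient method with convex components, delays at most $K$ and step size at most $1/(2L(K+1))$.

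## 1 Introduction

We consider the *composite problem*

$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+r(x),\tag{1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $r$ is proper, closed and convex. The proximal gradient (PG) method with step size $0<\eta\le1/L$ is the iteration

$$x_{k+1}=T(x_k),\qquad T(x)\triangleq\operatorname{prox}_r^\eta(x-\eta\nabla f(x)),\tag{2}$$

where $\operatorname{prox}_r^\eta(y)$ minimizes $\frac12\|x-y\|^2+\eta r(x)$ over $x$. We write $d(x)=(T(x)-x)/\eta$ for the direction of the update. A standard route to linear convergence, which goes back to Luo and Tseng [9], starts from an *error bound* at a minimizer $x^*$:

$$\sigma\|x-x^*\|\le\|d(x)\|\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$

Vanli, Gürbüzbalaban and Ozdaglar [13] take this route when $f$ is $\mu$-strongly convex. Their Lemma 2.1 establishes (3) with $\sigma=\mu/2$. Their Theorem 2.2 makes no further use of strong convexity, and shows that $F(x_k)-F(x^*)$ decays like $(1+\eta\sigma/2)^{-k}$.

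The first of these two steps is easy to make sharp. The map $T$ is a $(1-\eta\mu)$-contraction, so (3) holds with $\sigma=\mu$, and $f(x)=\mu x^2/2$ allows nothing larger. Our subject is the second step: what is the largest $c$ for which convexity and (3) imply a rate of $1-c\,\eta\sigma+O(\eta^2\sigma^2)$?

The arguments of [13] and [4, Theorem 3.2] give $c=1/2$. The best value that we know from the literature is $c=1$, and it can be reached in two ways. One is to pass from (3) to quadratic growth [4, Corollary 3.6] and then argue as in [10], which gives the factor $(1+\eta\sigma)^{-1}$. The other is to pass to the Polyak–Łojasiewicz inequality with constant $\sigma/2$ [8] and apply the exact rate recently found under that inequality [5], which gives $(1+\eta\sigma/2)^{-2}$. In the other direction, quadratics show that $c\le2$, and under strong convexity the exact factor is indeed $(1-\eta\mu)^2$ [12]. These results leave open whether anything is lost by passing through the error bound.

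**Contributions.** We show that $c=\sqrt2$. A short argument gives the rate $(1+\sqrt2\eta\sigma)^{-1}$ (Theorem 2.2), and explicit linear programs match it to first order in $\eta\sigma$ (Theorem 2.4). With $\eta=1/L$ and $Q=L/\sigma$, the worst-case number of iterations per unit of $\log(1/\epsilon)$ is therefore $Q/\sqrt2+O(1)$ (Corollary 2.5). No analysis that uses only convexity, smoothness and (3) can reach the value $Q/2$ that holds under strong convexity.

The dimension of these linear programs grows with the number of iterations, so we then ask whether the loss persists forever on a single problem. For each $n$ and all small $\eta\sigma$, we construct a problem on $\mathbb R^n$ whose asymptotic constant is at most $\sqrt2+O(e^{-n}+\eta\sigma)$ (Theorem 3.3). We also prove that, as $\eta\sigma\to0$, an exponentially small excess over $\sqrt2$ is unavoidable (Theorem 3.4).

Finally, we treat the proximal incremental aggregated gradient method with convex components. At the step size of [13, Theorem 3.1], the coefficient $49$ of that theorem can be replaced by $3/\sqrt2+o(1)$ as $Q\to\infty$. Under (3) alone, it cannot be replaced by anything smaller (Theorem 4.1).

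## 2 Convergence Analysis

Throughout the paper, $0<\eta\le1/L$ and $F(x_0)<\infty$. We work with the following assumptions.

- **(A.1)** $f$ is convex and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.
- **(A.2)** $r$ is proper, closed and convex.
- **(A.3)** $F$ has a minimizer $x^*$ for which (3) holds with some $\sigma>0$.

By (A.3) the minimizer is unique. After a translation, we take $x^*=0$ and $F(x^*)=0$. We set

$$Q\triangleq L/\sigma,\quad q\triangleq\eta\sigma,\quad F_k\triangleq F(x_k),\quad D_k\triangleq\|x_k\|^2,\quad\Delta_k\triangleq x_k-x_{k+1}.$$

The first lemma collects known facts about a single step.

**Lemma 2.1** *Under Assumptions (A.1)–(A.3), the following hold for all $x,z\in\mathbb R^n$.*

*(a) $2\eta\,(F(T(x))-F(z))\le\|x-z\|^2-\|T(x)-z\|^2$.*

*(b) $\|v\|\ge\sigma\|x\|$ for every $v\in\partial F(x)$, and $F(x)\ge\frac\sigma2\|x\|^2$.*

*(c) $F(x)-F(T(x))\ge\eta\sigma^2\|T(x)\|^2$.*

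**Proof:** Part (a) is [2, Lemma 2.3]. The first claim in (b) follows from the inequality $\|d(x)\|\le\|v\|$ of [4, Theorem 3.5]. For the second, [4, Corollary 3.6] shows that (3) implies $F(x)\ge\frac\alpha2\|x\|^2$ for every $\alpha<\sigma$, and we let $\alpha\to\sigma$.

For (c) we follow [15]. Put $d=d(x)$ and $e=\nabla f(T(x))-\nabla f(x)$, so that $v=e-d\in\partial F(T(x))$. Since $r$ is convex and $f$ is convex and $(1/\eta)$-smooth,

$$F(x)-F(T(x))\ge-\eta\langle v,d\rangle+\frac\eta2\|e\|^2=\frac\eta2\left(\|v\|^2+\|d\|^2\right).$$

Cocoercivity of $\nabla f$ gives $\langle e,d\rangle\ge\|e\|^2$, and hence $\|v\|\le\|d\|$. The decrease is thus at least $\eta\|v\|^2$, and (b) completes the proof. □

Part (a) says that the objective value forces the distance down, and part (c) says that the distance forces the objective value down. We obtain a better rate by tracking the two quantities together.

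**Theorem 2.2** *Under Assumptions (A.1)–(A.3), the PG algorithm with $0<\eta\le1/L$ satisfies*

$$F_k\le(1+\sqrt2)\,(1+\sqrt2\,q)^{-k}F_0\qquad\text{for all }k\ge0.$$

**Proof:** Define

$$\gamma=1+\sqrt2\,q,\qquad W_k=D_k+\frac{\sqrt2}{\sigma}F_k,\qquad\alpha_k=D_k-D_{k+1}-2\eta F_{k+1}.$$

Lemma 2.1(a) with $z=0$ shows that $\alpha_k\ge0$. By Lemma 2.1(c),

$$W_k-\gamma W_{k+1}=\alpha_k+\frac{\sqrt2}{\sigma}\left(F_k-F_{k+1}-\eta\sigma^2D_{k+1}\right)\ge\alpha_k\ge0.\tag{4}$$

Therefore $F_k\le\frac{\sigma}{\sqrt2}\gamma^{-k}W_0$. Lemma 2.1(b) gives $\frac{\sigma}{\sqrt2}W_0\le(1+\sqrt2)F_0$. □

We now turn to lower bounds. In our examples $f$ is linear, so (A.1) holds for every $L$. We verify (A.3) by means of the following observation (compare [4, Theorem 3.4]).

**Lemma 2.3** *Let $f$ be linear, let $r$ satisfy (A.2), and let $0$ minimize $F$. If $q<1$ and*

$$\eta\|v\|\ge\frac q{1-q}\|x\|\qquad\text{whenever }v\in\partial F(x),\tag{5}$$

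*then (A.3) holds.*

**Proof:** As $\nabla f$ is constant, $-d(x)\in\partial F(T(x))$. Hence

$$\|x\|\le\|T(x)\|+\eta\|d(x)\|\le\Big(\frac{1-q}q+1\Big)\eta\|d(x)\|=\frac{\|d(x)\|}\sigma.\qquad\square$$

**Theorem 2.4** *Let $q\le1/3$ and $k\ge1$. There are a linear function $f$ on $\mathbb R^{2k}$, an indicator function $r$ of a polytope and a point $x_0\ne x^*$ such that (A.1)–(A.3) hold and*

$$F_k\ge\frac14\Big(1-\frac{\sqrt2\,q}{1-q}\Big)^kF_0.$$

**Proof:** Let $n=2k$ and $\beta=1-\sqrt2q/(1-q)\in(0,1)$. We describe a point $x$ by the rescaled coordinates $y_j=\beta^{-j/2}x^{(j)}$, $1\le j\le n$, so that $\|x\|^2=\sum_j\beta^jy_j^2$. We also put $y_0=0$. Define

$$f(x)=\frac1\eta\sum_{j=1}^n\beta^jy_j,\qquad P=\{x:\ 0\le y_j-y_{j-1}\le1\text{ for }1\le j\le n\},$$

and let $r$ be the indicator of $P$. The polytope $P$ contains $0$ and lies in the nonnegative orthant, so $0$ is the minimizer.

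We first check (5). Let $x\in P$ be nonzero, and let $a$ be the largest index with $y_a=0$. Then $0<y_j\le j-a$ for $j>a$. Let $u$ be the point whose rescaled coordinates are $1$ for $j>a$ and $0$ otherwise. For small $t>0$ we have $x-tu\in P$ and $F(x-tu)=F(x)-t\|u\|^2/\eta$. Every $v\in\partial F(x)$ therefore satisfies $\eta\|v\|\ge\|u\|$. Moreover,

$$\frac{\|x\|^2}{\|u\|^2}\le\frac{\sum_{i=1}^{n-a}i^2\beta^i}{\sum_{i=1}^{n-a}\beta^i}\le\frac{\sum_{i\ge1}i^2\beta^i}{\sum_{i\ge1}\beta^i}=\frac{1+\beta}{(1-\beta)^2}\le\Big(\frac{1-q}q\Big)^2,$$

where the second inequality holds because including larger values of $i^2$ raises the weighted average. This proves (5).

We next compute the iterates. The gradient step subtracts $1$ from every $y_j$, and projecting the result onto the orthant gives $(y_j-1)_+$. If $x\in P$, this point lies in $P$, so it is also the projection onto $P$. Starting from $y_j=j$, the $k$-th iterate thus has $y_j=(j-k)_+$, and

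$$\frac{F_k}{F_0}=\beta^k\,\frac{\sum_{i=1}^ki\beta^i}{\sum_{i=1}^{2k}i\beta^i}\ge\frac{\beta^k}4.$$

The last step uses $(2i-1)\beta^{2i-1}+2i\beta^{2i}\le4i\beta^i$. □

Combining the two theorems with $\frac t{1+t}\le\log(1+t)\le t$ gives the iteration complexity.

**Corollary 2.5** *Let $\eta=1/L$, $Q\ge3$ and $0<\epsilon<1/4$. Let $N(\epsilon)$ be the least $k$ such that $F_k\le\epsilon F_0$ for all starting points and all problems, of any dimension, that satisfy (A.1)–(A.3). Then*

$$\Big(\frac Q{\sqrt2}-2\Big)\log\frac1{4\epsilon}\ \le\ N(\epsilon)\ \le\ \Big\lceil\Big(\frac Q{\sqrt2}+1\Big)\log\frac3\epsilon\Big\rceil.$$

Non-smoothness is not the cause of the slow rate. Let

$$\Phi_\lambda(x)=\min_z\Big\{F(z)+\frac1{2\lambda}\|x-z\|^2\Big\}$$

be the Moreau envelope of $F$. The function $\Phi_\eta$ is convex and $(1/\eta)$-smooth. When $f$ is linear, we have $x-\eta\nabla\Phi_\eta(x)=T(x)$ and $F(T(x))\le\Phi_\eta(x)\le F(x)$. Hence, for $\eta=1/L$, Theorem 2.4 and Theorem 3.3 below also give examples for plain gradient descent, after a shift of one iteration.

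## 3 Dependence on the Dimension

Each linear program in Theorem 2.4 is solved after finitely many steps. We now construct a problem in fixed dimension on which the iterates are slow forever. They approach the origin along a spiral, at an angle of about $45^\circ$ to the radial direction.

We choose the iterates first and fit the function afterwards, as in convex interpolation [11]. The next lemma shows that an error bound along the sequence extends to every point, provided that we use the largest convex interpolant.

**Lemma 3.1** *Let $q<1$, and let $x_0,x_1,\ldots$ be nonzero points of $\mathbb R^n$ whose norms decrease to $0$. Suppose that $\sum_k\|\Delta_k\|^2<\infty$, that $\|\Delta_k\|\ge\frac q{1-q}\|x_k\|$ for all $k$, and that*

$$\sum_{i=k}^j\langle\Delta_k-\Delta_i,\Delta_i\rangle\ge0\qquad\text{for all }j\ge k\ge0.\tag{6}$$

*Then there is a problem with $f=0$ that satisfies (A.1)–(A.3), has the $x_k$ as its PG iterates, and has $F_k=\frac1\eta\sum_{i\ge k}\|\Delta_i\|^2$.*

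**Proof:** Put $r_k=\frac1\eta\sum_{i\ge k}\|\Delta_i\|^2$ and $(x_\infty,r_\infty)=(0,0)$. The set $\{(x_k,r_k):0\le k\le\infty\}$ is compact, and so is its convex hull $E$. Define $r(x)=\min\{t:(x,t)\in E\}$, with $\min\emptyset=\infty$. This function is proper, closed and convex, and it is minimized at $0$.

Consider the affine function $A_k(x)=r_{k+1}+\langle\Delta_k,x-x_{k+1}\rangle/\eta$. We have

$$\eta\,(r_j-A_k(x_j))=\begin{cases}\sum_{i=k}^{j-1}\langle\Delta_k-\Delta_i,\Delta_i\rangle,&j>k,\\[2pt]\sum_{i=j}^{k}\langle\Delta_i-\Delta_k,\Delta_i\rangle,&j\le k.\end{cases}$$

The first sum is nonnegative by (6), including in the limit $j=\infty$. Condition (6) with $j=k+1$ shows that $\|\Delta_k\|$ is nonincreasing, so the second sum is also nonnegative. Hence $A_k\le r$. Both sums vanish for $j\in\{k,k+1\}$. It follows that $r(x_k)=r_k$ and $\Delta_k/\eta\in\partial r(x_{k+1})$, which means that $x_{k+1}=\operatorname{prox}_r^\eta(x_k)$.

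It remains to prove (5). Let $x\ne0$ and $v\in\partial r(x)$. Write $(x,r(x))$ as a finite convex combination of the points $(x_j,r_j)$, and let $k$ be the smallest index with positive weight. Then $\|x\|\le\|x_k\|$. Moving a small weight $t$ from index $k$ to index $k+1$ shows that

$$r(x-t\Delta_k)\le r(x)-t\|\Delta_k\|^2/\eta.$$

Therefore $\eta\|v\|\ge\|\Delta_k\|\ge\frac q{1-q}\|x\|$, and Lemma 2.3 applies. □

The direction of the spiral will follow a closed curve on the unit sphere that passes through the coordinates in turn. Let $\psi(a)=\frac{\sqrt8}3\cos^2a$ for $|a|\le\pi/2$, and let $\psi(a)=0$ otherwise. With $e_0,\ldots,e_{n-1}$ denoting the standard basis, define the $C^1$ curve

$$u(t)=\sum_{j\in\mathbb Z}\psi(a_j)\,e_{j\bmod n},\qquad a_j=\frac{\sqrt3}2t-\frac{j\pi}3.$$

**Lemma 3.2** *For $n\ge7$, the curve $u$ has the following properties.*

*(a) $\|u\|=\|u'\|=1$, and $\|u''\|=\sqrt3$ except at isolated points.*

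*(b) For $0\le s\le n-3$, the products $\langle u(t),u(t+s)\rangle$ and $\langle u'(t),u(t+s)\rangle$ do not depend on $n$ and are periodic in $t$. They vanish when $4\le s\le n-3$.*

*(c) $H(t,s)\triangleq\langle u(t)-u'(t),u(t+s)\rangle<e^{-s}$ for $0<s\le4$.*

**Proof:** Exactly three of the angles $a_j$ lie in $(-\pi/2,\pi/2]$. Over these three, $\sum\cos2a_j=\sum\cos4a_j=0$. Hence $\sum\cos^4a_j=9/8$ and $\sum\sin^22a_j=\sum\cos^22a_j=3/2$, which gives (a).

Put $\theta=\sqrt3s/2$. If the term $j$ is nonzero at time $t$ and the term $j'$ is nonzero at time $t+s$, then $|\theta-(j'-j)\pi/3|<\pi$. For $0\le s\le n-3$, this is compatible with $j'\equiv j\pmod n$ only when $j'=j$ and $\theta<\pi$. This gives (b).

For (c), suppose first that $\theta\le1.41$. The vector $u'$ moves on the unit sphere with speed $\sqrt3$. Since $2\theta<\pi$, we have $\langle u'(t_1),u'(t_2)\rangle\ge\cos(\sqrt3(t_1-t_2))$ for $t_1,t_2\in[t,t+s]$. Integrating once and twice, and using $\langle u',u\rangle=0$, we get

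$$\langle u'(t),u(t+s)\rangle\ge\frac{\sin2\theta}{\sqrt3},\qquad\|u(t+s)-u(t)\|^2\ge\frac23(1-\cos2\theta).$$

Consequently,

$$H(t,s)\le\frac{2+\cos2\theta}3-\frac{\sin2\theta}{\sqrt3}=\frac43\cos^2\Big(\theta+\frac\pi6\Big).$$

For $\theta<\pi/3$, the logarithm of the right-hand side is strictly concave in $s$, with value $0$ and slope $-1$ at $s=0$. This proves the claim in that range. For $\pi/3\le\theta\le1.41$, the right-hand side is at most $\frac43(1.41-\pi/3)^2<0.18$, whereas $e^{-s}>0.19$.

Now suppose that $\theta>1.41$, and put $b=2\pi/3-\theta<0.685$. Then $H(t,s)$ is the sum of

$$\frac{16}9\cos a_j\,\sin\Big(a_j+\frac\pi6\Big)\cos^2(a_j+\theta)$$

over those $j$ with $-\pi/2<a_j<\pi/2-\theta$. A term can be positive only if $\xi=a_j+\pi/6$ lies in $(0,b)$, and this happens for at most one $j$. If there is no such $j$, then $H(t,s)\le0$. Otherwise $b>0$, so $s<2.42$ and

$$H(t,s)\le\frac{16}9\,\xi(b-\xi)^2\le\frac{64}{243}\,b^3<0.085<e^{-s}.\qquad\square$$

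**Theorem 3.3** *There are absolute constants $C,q_0>0$ with the following property. For every $n\ge1$ and $q\le q_0$, there are a problem on $\mathbb R^n$ with $f=0$ satisfying (A.1)–(A.3) and a point $x_0\ne x^*$ such that*

$$F_k\ge\frac14\exp\Big(-\big(\sqrt2+C(e^{-n}+q)\big)\,qk\Big)F_0\qquad\text{for all }k\ge0.$$

**Proof:** We take $q_0\le1/100$. The choice $r(x)=\frac{\sigma}{2(1-q)}\|x\|^2$ satisfies (A.3) and gives $F_k=(1-q)^{2k}F_0\ge e^{-3qk}F_0$. By enlarging $C$, we may therefore assume that $n$ exceeds any given absolute constant. Set

$$h=\frac{q(1+5q)}{\sqrt2},\qquad\delta=180e^{-n}+20h,\qquad\rho=1+\delta.$$

By taking $n$ large and $q_0$ small, we can make $\delta$ smaller than any given absolute constant. In particular, we assume that $n\ge7$ and $\delta\le1$. Define

$$z(t)=e^{-\rho t}u(t),\qquad w(t)=-z'(t)=e^{-\rho t}(\rho u(t)-u'(t)),\qquad x_k=z(kh).$$

Lemma 3.2(a) gives, except at isolated points,

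$$\|w(t)\|^2=(1+\rho^2)e^{-2\rho t},\qquad\|w'(t)\|\le10e^{-\rho t},\qquad\langle w'(t),w(t)\rangle\le-2e^{-2\rho t}.\tag{7}$$

We verify the hypotheses of Lemma 3.1.

*Step lengths.* Since $\Delta_k=\int_{kh}^{(k+1)h}w$, it follows from (7) that

$$\|\Delta_k-hw(kh)\|\le5h^2\|x_k\|,\qquad(\sqrt2-5h)h\le\frac{\|\Delta_k\|}{\|x_k\|}\le\sqrt5\,h.\tag{8}$$

For $q\le1/100$ we have $(\sqrt2-5h)h\ge q+2q^2\ge q/(1-q)$. Only (6) remains. Fix $j\ge k$, and put $t=kh$ and $s=(j+1-k)h$.

*Condition (6) for $s\le1/100$.* For $t_1,t_2\in[t,t+s]$, (7) gives

$$\langle w'(t_1),w(t_2)\rangle\le(-2+100se^{2s})e^{-2\rho t_1}\le0.$$

For $k\le i\le j$, the vector $\Delta_k-\Delta_i$ is an integral of $-w'$ over $[t,t+s]$ against a nonnegative weight. The vector $\Delta_i$ is an integral of $w$ over a subinterval. So every term of (6) is nonnegative.

*Condition (6) for $s\ge1/100$.* Define

$$\begin{aligned}B(t,s)&=e^{2\rho t}\Big(\langle w(t),z(t)-z(t+s)\rangle-\int_t^{t+s}\|w\|^2\Big)\\&=\frac{\rho^2-1}{2\rho}+\frac{\rho^2+1}{2\rho}e^{-2\rho s}-e^{-\rho s}\langle\rho u(t)-u'(t),u(t+s)\rangle.\end{aligned}$$

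We claim that $B(t,s)\ge\delta/2$.

At $\rho=1$, the last expression equals $e^{-s}(e^{-s}-H(t,s))$. By Lemma 3.2(b), (c) and compactness, this is bounded below by a positive absolute constant for $1/100\le s\le4$. Changing $\rho$ from $1$ to $1+\delta$ alters the expression by $O(\delta)$, uniformly in $t$ and $n$. The claim therefore holds in this range once $\delta$ is small.

For $s\ge4$, we use $\frac{\rho^2-1}{2\rho}\ge\frac34\delta$. The last term of $B$ vanishes for $4\le s\le n-3$. For $s\ge n-3$, its absolute value is at most $\sqrt5e^{3-n}\le\delta/4$. This proves the claim.

The sum in (6) equals $\langle\Delta_k,z(t)-z(t+s)\rangle-\sum_{i=k}^j\|\Delta_i\|^2$. We have $\|z(t)-z(t+s)\|\le2e^{-\rho t}$, and the Cauchy–Schwarz inequality gives $\|\Delta_i\|^2\le h\int_{ih}^{(i+1)h}\|w\|^2$. By (8), the sum is at least

$$he^{-2\rho t}\,(B(t,s)-10h),$$

which is nonnegative because $\delta\ge20h$.

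*Conclusion.* Lemma 3.1 now provides the problem. By (8) and $h\le1/20$,

$$\frac{F_k}{F_0}=\frac{\sum_{i\ge k}\|\Delta_i\|^2}{\sum_{i\ge0}\|\Delta_i\|^2}\ge\frac{(\sqrt2-5h)^2}5e^{-2\rho hk}\ge\frac14e^{-2\rho hk}.$$

Finally, $2\rho h=\sqrt2\,q(1+5q)(1+\delta)\le(\sqrt2+C(e^{-n}+q))\,q$. □

The term $e^{-n}$ arises because the curve $u$ returns to its starting point. The next theorem shows that every problem on $\mathbb R^n$ incurs a cost of this kind. Near-equality in (4) forces well-separated iterates to form nearly right or obtuse angles, and $\mathbb R^n$ has room for only $O(n)$ such directions. The last step of the proof is a standard rank estimate (see, e.g., [1]).

**Theorem 3.4** *Under Assumptions (A.1)–(A.3) on $\mathbb R^n$, the PG algorithm with $0<\eta\le1/L$ and $q\le1/2$ satisfies*

$$F_k\le3\,(1+\sqrt2\,q)^{-k}\exp\big(-e^{-120n}qk\big)F_0\qquad\text{for all }k\ge0.$$

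**Proof:** We keep the notation $\gamma,W_k,\alpha_k$ from the proof of Theorem 2.2, and set

$$\ell=\Big\lceil\frac1{\sqrt2q}\Big\rceil,\qquad\Gamma=\gamma^\ell,\qquad M=(60n+1)\ell,\qquad\varepsilon=\frac{6^{-60n}}{60n}.$$

Then $1\le\sqrt2q\ell\le1.71$, and so $2\le\Gamma\le6$. We claim that

$$\gamma^MW_M\le(1-\varepsilon)W_0.\tag{9}$$

Suppose that (9) fails. By (4), we then have $W_0>0$,

$$(1-\varepsilon)W_0\le\gamma^kW_k\le W_0\quad(0\le k\le M),\qquad\sum_{k<M}\alpha_k\le\varepsilon W_0.\tag{10}$$

Consider the $N=3n+1$ points $z_i=x_{20i\ell}$, $0\le i\le3n$.

We first bound their norms from below. The values $F_k$ are nonincreasing and $\alpha_k\ge0$, so $D_k\ge D_{k+\ell}+2\eta\ell F_{k+\ell}\ge W_{k+\ell}$. With (10), this gives

$$\|z_i\|^2\ge\Gamma^{-20i}W_0/7.\tag{11}$$

We next bound their inner products from above. Lemma 2.1(a) can be written as $\langle\Delta_k,z\rangle\le\eta F(z)+\alpha_k/2$. For $i<j$, take $z=z_j$ and sum over $20i\ell\le k<20j\ell$. Using $\eta\ell\le\sqrt2/\sigma$ and (10), we obtain

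$$\langle z_i,z_j\rangle\le\|z_j\|^2+20(j-i)\ell\eta F(z_j)+\frac\varepsilon2W_0\le\Big(20(j-i)\Gamma^{-20j}+\frac\varepsilon2\Big)W_0.$$

Let $G$ be the Gram matrix of the unit vectors $z_i/\|z_i\|$. By (11),

$$G_{ij}\le140\,|i-j|\,2^{-10|i-j|}+\frac1{15n}\qquad(i\ne j).$$

In each row, the positive off-diagonal entries therefore sum to at most $280\sum_{l\ge1}l\,2^{-10l}+\frac15<\frac12$. Including the diagonal, the positive entries of $G$ sum to at most $3N/2$. The sum of all entries of a Gram matrix is nonnegative, so $\sum_{i,j}|G_{ij}|\le3N$. Since $|G_{ij}|\le1$ and $G$ has rank at most $n$,

$$N^2=(\operatorname{tr}G)^2\le n\sum_{i,j}G_{ij}^2\le3nN.$$

This contradicts $N=3n+1$ and proves (9).

Applying (9) to successive blocks of $M$ iterations, and (4) to the remaining iterations, gives $W_k\le\gamma^{-k}e^{\varepsilon-\varepsilon k/M}W_0$. As $M\le74n/q$, we have $\varepsilon/M\ge q\,6^{-60n}/(4440n^2)\ge q\,e^{-120n}$. We conclude as in Theorem 2.2, using $(1+\sqrt2)e^\varepsilon<3$. □

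Since $\log(1+\sqrt2q)\ge\sqrt2q-q^2$, the two theorems combine as follows.

**Corollary 3.5** *Let $c_n(q)$ be the infimum of $\liminf_{k\to\infty}\frac1{qk}\log(F_0/F_k)$ over all problems on $\mathbb R^n$ satisfying (A.1)–(A.3) with $\eta L\le1$ and $\eta\sigma=q$, and over all $x_0\ne x^*$. For every $n\ge1$ and $q\le q_0$,*

$$\sqrt2+e^{-120n}-q\ \le\ c_n(q)\ \le\ \sqrt2+C(e^{-n}+q).$$

We do not determine the best base of the exponential or the coefficient of $q$.

## 4 Applications to the Proximal Incremental Aggregated Gradient Method

Suppose now that $f=\frac1m\sum_{i=1}^mf_i$, where each $f_i$ is convex and $L_i$-smooth, and let $L=\frac1m\sum_iL_i$. The proximal incremental aggregated gradient (PIAG) method is

$$x_{k+1}=\operatorname{prox}_r^\eta(x_k-\eta g_k),\qquad g_k=\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}),\qquad(k-K)_+\le\tau_{i,k}\le k.$$

A complexity of order $Q(K+1)\log(1/\epsilon)$ is known under strong convexity [13, 14] and under quadratic growth [6]. We identify the leading constant under the error bound. Lemma 2.1(c) does not apply to delayed gradients, so we measure descent through the Moreau envelope, a device used for stochastic methods in [3].

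**Theorem 4.1** *Assume (A.1)–(A.3), with convex components $f_i$ and $Q\ge1$. For any delays bounded by $K$, the PIAG algorithm with $0<\eta\le\frac1{2L(K+1)}$ satisfies*

$$F_k\le10\sqrt Q\,\Big(1+\frac{\sqrt2\,q}{(1+Q^{-1/2})^2}\Big)^{-k}F_0\qquad\text{for all }k\ge0.$$

*The lower bounds of Theorems 2.4 and 3.3, in their stated ranges of $q$, hold for the PIAG algorithm for every $m$ and every choice of delays.*

**Proof:** For the lower bounds, take $f_i=f$ for all $i$. The gradients in our examples are constant, so the PIAG and PG iterates coincide.

For the upper bound, put $\omega=Q^{-1/2}\le1$ and $\lambda=\omega/\sigma$. Let $S_k=\|\Delta_k\|^2$ and $R_k=\sum_{j=(k-K)_+}^kS_j$. We derive three inequalities.

Convexity and smoothness of $f_i$ give, for every $z$,

$$f_i(x_{k+1})\le f_i(z)+\langle\nabla f_i(x_{\tau_{i,k}}),x_{k+1}-z\rangle+\frac{L_i}2(K+1)R_k.$$

We average over $i$ and use $\Delta_k/\eta-g_k\in\partial r(x_{k+1})$ to get

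$$\eta\,(F_{k+1}-F(z))\le\langle\Delta_k,x_{k+1}-z\rangle+R_k/4.\tag{12}$$

The choice $z=0$ yields the first inequality,

$$2\eta F_{k+1}\le D_k-D_{k+1}+R_k/2.\tag{13}$$

Next let $v=\nabla\Phi_\lambda(x_{k+1})$ and $z=x_{k+1}-\lambda v$, so that $v\in\partial F(z)$. Then $F_{k+1}-F(z)\ge\lambda\|v\|^2$, and (12) gives $\langle\Delta_k,v\rangle\ge\eta\|v\|^2-R_k/(4\lambda)$. Lemma 2.1(b) gives $\|x_{k+1}\|\le\|z\|+\lambda\|v\|\le(1+\omega)\|v\|/\sigma$. By the convexity of $\Phi_\lambda$, we obtain the second inequality,

$$\frac{q\sigma}{(1+\omega)^2}D_{k+1}\le\Phi_\lambda(x_k)-\Phi_\lambda(x_{k+1})+\frac{R_k}{4\lambda}.\tag{14}$$

The third is the usual descent estimate (compare [14, Lemma 3.1]). Smoothness of $f$ and convexity of $r$ give

$$\eta F_{k+1}\le\eta F_k-S_k+\eta\langle g_k-\nabla f(x_k),\Delta_k\rangle+\frac{\eta L}2S_k.$$

Since $\|g_k-\nabla f(x_k)\|\le L\sum_{j=(k-K)_+}^{k-1}\|\Delta_j\|$, the last two terms sum to at most $\frac{\eta L}2(KS_k+R_k)$. Hence

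$$\frac34S_k\le\eta\,(F_k-F_{k+1})+\frac{R_k}{4(K+1)}.\tag{15}$$

Now let $c=\sqrt2/(1+\omega)^2$ and $\nu=1+cq$. Fix $J\ge1$, and write $[Z_k]=\sum_{k=0}^{J-1}\nu^kZ_k$ for any sequence $Z_k$. Summation by parts gives

$$[Z_k-Z_{k+1}]=Z_0+cq\,[Z_{k+1}]-\nu^JZ_J.$$

We have $\nu^K\le e^{c\omega^2/2}\le2$, and so $[R_k]\le2(K+1)[S_k]$. Put $Y=F_0+cq\,[F_{k+1}]$. The weighted sum of (15) gives $\frac14[S_k]+\eta\nu^JF_J\le\eta Y$. Therefore

$$\nu^JF_J\le Y,\qquad[R_k]\le8(K+1)\eta Y\le4\omega^2Y/\sigma.$$

Since $0\le\Phi_\lambda\le F$, the weighted sum of (14) gives $q\sigma[D_{k+1}]\le(1+\omega)^3Y$. We insert these bounds into the weighted sum of (13) and use $\sigma D_0\le2F_0$ to obtain

$$2q\,[F_{k+1}]\le2F_0+\big(c(1+\omega)^3+2\omega^2\big)Y.$$

By the definitions of $Y$ and $c$, this implies $Y\le(1+c)F_0+\big(\frac1{1+\omega}+c\omega^2\big)Y$. Solving for $Y$, we conclude that

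$$\nu^JF_J\le Y\le\frac{(1+\omega)^2+\sqrt2}{\omega\,(1-(\sqrt2-1)\omega)}\,F_0\le\frac{10}\omega F_0.\qquad\square$$

With $\mu=\sigma$, the step size of [13, Theorem 3.1] equals $(1-O(1/Q))/(3L(K+1))$. At this step size, Theorem 4.1 shows that the worst-case number of iterations under (A.1)–(A.3) with convex components, per unit of $\log(1/\epsilon)$ as $\epsilon\to0$, is

$$\Big(\frac3{\sqrt2}+O(Q^{-1/2})\Big)\,Q\,(K+1)\qquad\text{as }Q\to\infty,$$

uniformly in $K$, $m$ and the delays.
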